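\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\mfS}{\mathfrak{S}}
\newcommand{\Sym}{\mathcal{S}(n)}
\newcommand{\op}{\mathrm{op}}
\newcommand{\row}{\mathrm{row}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\im}{Im}

\newtheorem{prop}{Proposition}[section]
\newtheorem{theorem}[prop]{Theorem}
\newtheorem{lemma}[prop]{Lemma}
\newtheorem{corollary}[prop]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}[prop]{Remark}

\title{A stable Galois theorem for machine learning:\\ Bi-Lipschitz invariant features for every slightly perturbed graph}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Generically separating invariants identify almost every weighted graph up to relabeling, but they need not preserve distances to any useful precision. We construct $O(n^2)$ permutation-invariant features, computable in polynomial time, that are bi-Lipschitz away from an explicit bad set. We then show that a small random perturbation moves an \emph{arbitrary} graph out of this set. For a weighted graph with Gaussian noise at signal-to-noise ratio $1\le\kappa\le\sqrt n$, the distortion is $\kappa$ times a power of $\log n$. This is optimal up to the logarithmic factor among all maps into Hilbert space, efficient or not. For a simple graph in which each pair is flipped with probability $1/\operatorname{polylog}(n)$, the distortion is polylogarithmic. The guarantees compare the perturbed graph with every other graph, so they also yield a polylogarithmic approximation of its edit distance to any graph. The proof combines a quantitative analogue of the Galois theorem of Blum-Smith, Huang, Cuturi and Villar with an anti-concentration estimate for resolvents of random matrices with arbitrary mean.
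\end{abstract}

\section{Introduction}

A machine learning model on graphs should not depend on the order of the nodes. One way to ensure this is to feed it invariant features. If the features separate all graphs, then computing them solves the graph isomorphism problem. Blum-Smith, Huang, Cuturi and Villar \cite{BHCV} avoid this obstacle by discarding a ``bad set'' of measure zero. Using an analogue of the Galois correspondence, they show that a generic symmetric matrix $X$ is determined up to relabeling by its sorted diagonal entries, its sorted off-diagonal entries, and the number $\sum_{i\ne j}X_{ii}X_{ij}$. They close by asking for a better understanding of the bad set, and about bi-Lipschitz versions of their invariants.

These questions decide whether generic separation can be used on data. The features of \cite{BHCV} take the same value on all simple graphs with a given number of edges. On Gaussian matrices they must be read to a precision of order $n^2\log n$ bits (Remark~\ref{rem:unstable}). Moreover, discarding a null set never improves the distortion of a continuous map, because bi-Lipschitz inequalities pass to the closure.

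We therefore measure the bad set in the sense of smoothed analysis \cite{ST}. It may have positive measure, but it must be unlikely under a small random perturbation of \emph{any} input. The data can then have arbitrary structure, such as communities, near-twins or many approximate symmetries. We determine, up to logarithmic factors, the best distortion that this relaxation allows, and we attain it in polynomial time.

Let $\Sym$ be the space of real symmetric $n\times n$ matrices, on which $\mfS_n$ acts by $\pi X=P_\pi XP_\pi^\top$. We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_\op$ for the operator norm, and $\|\cdot\|_\row$ for the largest Euclidean norm of a row. The quotient metric is
\[
d(X,Y)=\min_{\pi\in\mfS_n}\|X-\pi Y\|.
\]
For simple graphs, $d(X,Y)^2/2$ is the graph edit distance. We say that an invariant map $\Phi$ from $\Sym$ to a Hilbert space is \emph{$D$-stable at $X$} if it is $1$-Lipschitz on $\Sym$ and
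\begin{equation}\label{eq:stable}
D^{-1}d(X,Y)\le\|\Phi(X)-\Phi(Y)\|\le d(X,Y)\qquad\text{for all }Y\in\Sym .
\end{equation}
In particular, $\Phi$ has distortion at most $D$ on the set of such $X$. Nothing is assumed about $Y$.

Let $Z\in\Sym$ have independent standard Gaussian entries on and above the diagonal. A random matrix is \emph{$\kappa$-smoothed} at noise level $\sigma>0$ if it has the form
\[
X=A+\sigma Z,\qquad \|A\|_\row\le\kappa\sigma\sqrt n,
\]
where $A$ is independent of $Z$ and has an arbitrary distribution. Thus $\kappa$ bounds the signal-to-noise ratio in each row. If the entries of $A$ lie in $[-1,1]$, we may take $\kappa=1/\sigma$.

Throughout, $n$ is large and implied constants are absolute. An event holds \emph{with overwhelming probability} (w.o.p.) if it fails with probability $n^{-\omega(1)}$, uniformly in the other parameters. Our maps have random weights, drawn once and independently of the data.

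\begin{theorem}\label{thm:weighted}
Let $\sigma>0$ and $1\le\kappa\le\sqrt n$.
\begin{enumerate}
\item[(a)] There is a random invariant map $\Phi:\Sym\to\RR^{O(n^2)}$, computable in polynomial time, such that for every $\kappa$-smoothed $X$, w.o.p.\ $\Phi$ is $O(\kappa\log^{12}n)$-stable at $X$.
\item[(b)] There is a $\kappa$-smoothed $X$ such that, on every set containing $X$ with probability at least $1/2$, every map into a Hilbert space has distortion $\Omega(\kappa)$ with respect to $d$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:simple}
Let $2n^{-1/1000}\le p\le 1/2$. There is a random invariant map $\Phi:\Sym\to\RR^{O(n^2)}$, computable in polynomial time, with the following property. Let $X$ be a simple graph whose edges are present independently, with arbitrary probabilities in $[p,1-p]$. Then w.o.p.\ $\Phi$ is $O(p^{-36}\log^{12}n)$-stable at $X$.
\end{theorem}

Theorem~\ref{thm:simple} applies to any fixed graph after each pair is flipped with probability $p$. The map is not given the original graph or the edge probabilities.

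The work is organized around the following contributions.
\begin{itemize}
\item We prove a stable ``Galois'' theorem, which turns Lipschitz equivariant node identifiers into bi-Lipschitz invariants (Theorem~\ref{thm:galois}).
\item We build such identifiers from the off-diagonal entries of the resolvent. The resulting bad set is explicit and can be recognized in polynomial time (Theorem~\ref{thm:general}).
\item We show that independent noise separates these resolvent entries, whatever the mean of the matrix (Theorem~\ref{thm:separation}). This is the main technical step.
\item We prove the matching lower bound (Section~\ref{sec:lower}).
\item We deduce Lipschitz representations of invariant and equivariant functions, and an approximation algorithm for graph edit distance (Section~\ref{sec:consequences}).
\end{itemize}

\section{Related work}

\textbf{Generic separation.} The construction in \cite{BHCV} builds on Thi\'ery's generators for a field of graph invariants \cite{Thiery}. We take two ideas from \cite{BHCV}. One is to cut a large group down with an additional invariant $f^\star$. The other is to express the data in terms of equivariant identifiers, which is done there for point clouds.

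\textbf{Bi-Lipschitz invariant theory.} The general program is set out in \cite{CIM}. Max filters and coorbit maps give bi-Lipschitz invariants for every finite group \cite{CIMP,BT}. For graphs, however, evaluating a general max filter is a quadratic assignment problem. Tools for estimating the distortion of orbit spaces, with examples where relabeling makes it unbounded, appear in \cite{BDMQV}. The network of \cite{SDDA} is bi-Lipschitz for metrics derived from the Weisfeiler--Leman test, which vanish on some non-isomorphic pairs. We know of no earlier smoothed analysis of distortion for the metric $d$. Our lower bound combines the Fourier argument of Khot and Naor for quotients of the cube \cite{KN} with a gadget in the style of Cai, F\"urer and Immerman \cite{CFI}.

\textbf{Graph isomorphism and matching.} Exact isomorphism testing is easy for random graphs \cite{BES} and for randomly perturbed graphs \cite{AKM}. Its robust version is hard in the worst case under Feige's random 3XOR hypothesis \cite{OWWZ}. Edit distance has additive approximations in quasi-polynomial time \cite{AFK}; see \cite{DGNN} for recent work. Correlated random graphs can be matched efficiently \cite{DMWX,FMWX}, including inhomogeneous ones \cite{DFW}, when the discrepancy between the two graphs is random. Li \cite{Li} allows correlated Gaussian matrices to be corrupted adversarially on a small principal submatrix. Here the mean of the first graph is arbitrary, and the second graph is unrestricted.

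\textbf{Spectral features.} Entries of spectral projections are classical invariants of node pairs \cite{Furer}, and smooth functions of a graph matrix give stable positional encodings \cite{SPE}. Resolvents are central to the analysis in \cite{FMWX}. We need a quantitative statement that such features distinguish all pairs of nodes. Its proof uses a Schur complement bound on the density of eigenvalues, as in \cite{ESY}, the decoupling argument of \cite{CTV}, and the inequalities of \cite{RV}.

\section{A stable ``Galois'' theorem}\label{sec:galois}

The Galois theorem of \cite{BHCV} passes from a large group to a subgroup by means of a function that only the subgroup preserves. For a stable version, an element that \emph{nearly} preserves the function must be \emph{near} the subgroup. Our large group is $\mathrm O(n)$, acting on the right on matrices $Q\in\RR^{M\times n}$ with orthonormal columns $q_1,\dots,q_n$. For any $Q\in\RR^{M\times n}$ and $B\in\Sym$, put
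\[
f^\star(Q,B)=\sum_{i,j}B_{ij}\;q_i\otimes q_i\otimes q_j\otimes q_j .
\]
For orthonormal columns, only the signed permutations preserve $f^\star(Q,I)$, a fact familiar from orthogonal tensor decomposition \cite{AGHKT}. Repeating each $q_i$ has a second benefit: the sensitivity of $f^\star$ to $Q$ is governed by $\|B\|_\row$ rather than $\|B\|_\op$.

Let $M\ge n$. By \emph{equivariant identifiers} we mean a map $\Sym\to\RR^{M\times n}$, $X\mapsto C_X$, such that $C_{\pi X}=C_XP_\pi^\top$.

\begin{theorem}\label{thm:galois}
Let $X\mapsto C_X$ be $L$-Lipschitz equivariant identifiers, and let $\rho>0$. There is an invariant map $\Phi:\Sym\to\RR^{O(Mn)}$ that is $O(1+\rho L)$-stable at every $X$ satisfying
\begin{equation}\label{eq:good}
\|X\|_\row\le\rho\sqrt n\qquad\text{and}\qquad \|C_Xu\|\ge\sqrt n\,\|u\|\quad\text{for all }u\in\RR^n .
\end{equation}
It is computed from $X$ and $C_X$ in time polynomial in $M$. It depends on one Gaussian matrix, which w.o.p.\ works for all such $X$ at once.
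\end{theorem}

We count arithmetic operations on real numbers, and charge $O(Mn^2)$ for a singular value decomposition of an $M\times n$ matrix.

\begin{proof}
Let $\mathcal K$ be the set of pairs $w=(Q,B)$ with $\|Q\|_\op\le1$ and $\|B\|_\row\le1$. Write $|w-w'|=\|Q-Q'\|+\|B-B'\|$ and
\[
F(w)=\bigl(f^\star(Q,I),f^\star(Q,B)\bigr).
\]
Let $\delta(Q)$ be the distance from $Q$ to the matrices with orthonormal columns. Both $F$ and $\delta$ are unchanged by a \emph{relabeling} of $w$, by which we mean a simultaneous permutation of the indices of $Q$ and $B$, followed by sign changes of the columns of $Q$.

\emph{Step 1: upper bound.} For matrices $Q_1,\dots,Q_4$ with columns $q_{a,i}$, consider the multilinear expression
\[
T=\sum_{i,j}B_{ij}\,q_{1,i}\otimes q_{2,i}\otimes q_{3,j}\otimes q_{4,j}.
\]
It is the image of $\sum B_{ij}\,e_i\otimes e_i\otimes e_j\otimes e_j$ under $Q_1\otimes\dots\otimes Q_4$. It is also the image under $I\otimes Q_2\otimes Q_3\otimes Q_4$ of $\sum B_{ij}\,q_{1,i}\otimes e_i\otimes e_j\otimes e_j$, whose squared norm is $\sum B_{ij}^2\|q_{1,i}\|^2$. The four factors play symmetric roles, so
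\begin{equation}\label{eq:multi}
\|T\|\le\|B\|\prod_a\|Q_a\|_\op,\qquad
\|T\|\le\|B\|_\row\|Q_b\|\prod_{a\ne b}\|Q_a\|_\op\quad(b=1,\dots,4).
\end{equation}
Changing one argument at a time, we get on $\mathcal K$
\begin{equation}\label{eq:lip}
\|f^\star(Q,B)-f^\star(Q',B')\|\le4\|Q-Q'\|+\|B-B'\|.
\end{equation}

\emph{Step 2: lower bound.} Let $w,w'\in\mathcal K$, where $Q$ has orthonormal columns. Let $\varepsilon$ be the distance between $(F(w),\delta(Q))$ and $(F(w'),\delta(Q'))$. We claim that, after relabeling $w'$,
\begin{equation}\label{eq:rigid}
\|Q-Q'\|\le11\varepsilon,\qquad\|B-B'\|\le45\varepsilon .
\end{equation}
Choose $Q''$ with orthonormal columns and $\|Q'-Q''\|=\delta(Q')\le\varepsilon$. Put $R=Q^\top Q''$ and $r_j=\max_i|R_{ij}|$. The rows and columns of $R$ have norm at most $1$, so $\sum_iR_{ij}^4\le r_j$. By \eqref{eq:lip},
\[
\sum_j2(1-r_j)\le2n-2\sum_{i,j}R_{ij}^4=\|f^\star(Q,I)-f^\star(Q'',I)\|^2\le25\varepsilon^2 .
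\]
Match each $j$ having $r_j>1/\sqrt2$ to the index $i$ that attains the maximum. These indices $i$ are distinct, because the rows of $R$ have norm at most $1$. Complete the matching arbitrarily, and choose signs so that matched columns have nonnegative inner product. A column with $r_j>1/\sqrt2$ is at squared distance $2(1-r_j)$ from its partner. Any other column is at squared distance at most $2\le8(1-r_j)$. After this relabeling, $\|Q-Q''\|\le10\varepsilon$, which gives the first inequality. Since $B\mapsto f^\star(Q,B)$ is an isometry, \eqref{eq:lip} gives
\[
\|B-B'\|=\|f^\star(Q,B)-f^\star(Q,B')\|\le\varepsilon+4\|Q-Q'\|\le45\varepsilon .
\]

\emph{Step 3: reducing the number of features.} Let $\Sigma$ be the set of vectors $(F(w)-F(w'))/|w-w'|$ with $w\ne w'$ in $\mathcal K$. Each is a sum of nine values of $T$, with arguments in the unit balls of the norms in one of the bounds \eqref{eq:multi}. These balls have total dimension at most $5Mn$. By multilinearity, each of the nine sets of values has a $t$-net of size $(15/t)^{5Mn}$ for $0<t\le1$. Dudley's inequality \cite[Section~8.1]{Ver} gives $\gamma(\Sigma):=\EE\sup_{x\in\Sigma}|\langle \zeta,x\rangle|=O(\sqrt{Mn})$, where $\zeta$ is a standard Gaussian vector.

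Let $\Pi$ have $N$ rows and independent Gaussian entries of variance $1/N$. The matrix deviation inequality \cite{LMPV} states that, with probability at least $1-2e^{-u^2}$,
\[
\sup_{x\in\Sigma}\bigl|\|\Pi x\|-\|x\|\bigr|\lesssim N^{-1/2}\Bigl(\gamma(\Sigma)+u\sup_{x\in\Sigma}\|x\|\Bigr).
\]
Take $u=\sqrt{Mn}$, and take $N=O(Mn)$ large enough that the left side is at most $1/112$. Then $\Pi F$ is $O(1)$-Lipschitz on $\mathcal K$. In the setting of Step 2 we have $|w-w'|\le56\varepsilon$ after relabeling. So the distance between $(\Pi F(w),\delta(Q))$ and $(\Pi F(w'),\delta(Q'))$ is at least $\varepsilon/2$.

\emph{Step 4: the map.} Let $Q_X$ be obtained from $C_X/\sqrt n$ by lowering all singular values above $1$ to $1$. This is the nearest-point projection onto a convex set, so $X\mapsto Q_X$ is $(L/\sqrt n)$-Lipschitz.

Next, project each row of $X/(\rho\sqrt n)$ onto the unit ball, obtaining a matrix $U$. Let $(B_X)_{ij}$ be the median of $0$, $U_{ij}$ and $U_{ji}$. Then $B_X$ is symmetric, $\|B_X\|_\row\le1$, and $X\mapsto\rho\sqrt n\,B_X$ is $\sqrt2$-Lipschitz. Thus
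\[
\Phi_0(X)=\Bigl(\rho\sqrt n\,\Pi F(Q_X,B_X),\ \ \rho\sqrt n\,\delta(Q_X),\ \ \|X-\rho\sqrt n\,B_X\|\Bigr)
\]
is invariant and $O(1+\rho L)$-Lipschitz.

If $X$ satisfies \eqref{eq:good}, then $Q_X$ has orthonormal columns and $X=\rho\sqrt n\,B_X$. For any $Y$, Steps 2 and 3 give a permutation $\pi$ with
\begin{equation}\label{eq:align}
\|X-\pi Y\|\le\rho\sqrt n\,\|B_X-\pi B_Y\|+\|Y-\rho\sqrt n\,B_Y\|\le91\,\|\Phi_0(X)-\Phi_0(Y)\|.
\end{equation}
We obtain $\Phi$ by dividing $\Phi_0$ by the bound on its Lipschitz constant.
\end{proof}

\begin{rem}\label{rem:cost}
For $M=O(n)$, writing out $\Phi(X)$ naively costs $O(n^6)$. Kernel and nearest-neighbor methods can omit $\Pi$ and store only $(Q_X,B_X)$ and the two scalar features. Indeed,
\[
\langle f^\star(Q,B),f^\star(Q',B')\rangle=\tr(BSB'S^\top),\qquad S_{ij}=\langle q_i,q'_j\rangle^2,
\]
which costs $O(n^3)$. The permutation in \eqref{eq:align} is also found in time $O(n^3)$, by following Step 2.
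\end{rem}

\section{Stable invariant features on symmetric matrices}\label{sec:features}

It remains to construct identifiers. We first label the \emph{pairs} of nodes, and then identify each node by the set of labels around it. Pairs are convenient because matrix functions are Lipschitz in the Frobenius norm on all of $\Sym$.

Fix $\rho>0$, a $\Lambda$-Lipschitz function $g:\RR\to[-1,1]$ that can be evaluated at unit cost, and a number $v$ with $n^{-1/1000}\le v\le1$. Put
\[
\eta=\frac{v^6}{\log^2n},\qquad z_\alpha=(\alpha+\mathrm i)\eta\quad(\alpha\in\mathbb Z,\ |\alpha|\le2/\eta).
\]
Then $\eta\ge n^{-1/100}$. For $X\in\Sym$, let $H$ have zero diagonal and off-diagonal entries $g(X_{ij})/\sqrt n$, and let $G_\alpha=(H-z_\alpha)^{-1}$. The \emph{signature} of the pair $e=\{i,j\}$, $i\neq j$, is
\[
\psi_e(X)=\bigl(\sqrt n\,(G_\alpha)_{ij}\bigr)_\alpha .
\]
Taking real and imaginary parts, we regard it as a point of $\RR^k$, with $k\le10/\eta$. We call $X$ \emph{separated} if $\|\psi_e(X)-\psi_{e'}(X)\|_\infty>\eta^2$ for all $e\ne e'$. The bad set is
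\[
\mathcal B=\bigl\{X\in\Sym:\ X\text{ is not separated, or }\|X\|_\row>\rho\sqrt n\bigr\}.
\]
It is invariant and involves no random choices. Membership can be tested in polynomial time.

\begin{theorem}\label{thm:general}
There is a random invariant map $\Phi:\Sym\to\RR^{O(n^2)}$, computable in polynomial time, such that for each $X\notin\mathcal B$, w.o.p.\ $\Phi$ is $O(1+\rho\Lambda\eta^{-6})$-stable at $X$.
\end{theorem}

This follows at once from Theorem~\ref{thm:galois} and the next lemma. The lemma uses the shifted grids of \cite{Chan} and the small-ball method of \cite{KM}.

\begin{lemma}\label{lem:identifiers}
There are random equivariant identifiers with $M=O(n)$ rows that are always $O(\Lambda\eta^{-6})$-Lipschitz and can be computed in time $O(n^3/\eta)$. For each separated $X$, w.o.p.\ $\|C_Xu\|\ge\sqrt n\,\|u\|$ for all $u$.
\end{lemma}

\begin{proof}
\emph{Construction.} For $t=0,\dots,2k-1$, tile $\RR^k$ by half-open cubes of side $\eta^2$, shifting the $t$th grid by $\frac{t\eta^2}{2k}(1,\dots,1)$. A \emph{cell} is a cube together with the index of its grid. Let $\ell_t(x)$ be the cell of grid $t$ that contains $x$, and put
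\[
\beta_t(x)=\min\bigl\{1,\ 4k\eta^{-2}\operatorname{dist}(x,\partial\ell_t(x))\bigr\}.
\]
Each coordinate of $x$ is closer than $\eta^2/(4k)$ to a wall in at most one grid. So $\beta_t(x)=1$ for at least $k$ values of $t$.

Let $M$ be a large constant multiple of $n$, and let $\theta=1/(2kn)$. Give each cell $\ell$ an independent vector $\xi_\ell\in\{0,\pm1\}^M$. Its entries are independent, and each of $\pm1$ has probability $\theta/2$. If $\xi_\ell$ has more than $\log n$ nonzero entries, reset it to $0$. Define
\[
(C_X^\pm)_{b,i}=\max_{e\ni i,\ t}\ \beta_t(\psi_e(X))\,\mathbf 1\bigl[\xi_{\ell_t(\psi_e(X))}(b)=\pm1\bigr],\qquad C_X=C_X^+-C_X^- .
\]
This map is equivariant.

\emph{Lipschitz bound.} The curve $\varphi(\lambda)=((\lambda-z_\alpha)^{-1})_\alpha$ has $\|\varphi'(\lambda)\|^2=\sum_\alpha|\lambda-z_\alpha|^{-4}\lesssim\eta^{-4}$. If $H,H'$ have orthonormal eigenvectors $u_a,u'_b$ and eigenvalues $\lambda_a,\lambda'_b$, then
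\[
\sum_\alpha\|G_\alpha-G'_\alpha\|^2=\sum_{a,b}\langle u_a,u_b'\rangle^2\|\varphi(\lambda_a)-\varphi(\lambda'_b)\|^2
\lesssim\eta^{-4}\sum_{a,b}\langle u_a,u_b'\rangle^2(\lambda_a-\lambda'_b)^2=\eta^{-4}\|H-H'\|^2 .
\]
So $X\mapsto(\psi_e(X))_e$ is $O(\Lambda\eta^{-2})$-Lipschitz.

For each $t$, the map $x\mapsto\beta_t(x)\mathbf 1[\xi_{\ell_t(x)}=\pm1]\in\RR^M$ is $4k\eta^{-2}\sqrt{\log n}$-Lipschitz on each cube and vanishes on the walls. It therefore has the same Lipschitz constant on $\RR^k$. Finally, $|\max_r a_r-\max_r a'_r|^2\le\sum_r|a_r-a'_r|^2$. Hence $X\mapsto C_X$ has Lipschitz constant $O(\Lambda k^{3/2}\eta^{-4}\sqrt{\log n})=O(\Lambda\eta^{-6})$.

\emph{Smallest singular value.} Let $X$ be separated. Then the $2k\binom n2$ cells $\ell_t(\psi_e(X))$ are distinct. Since $M\theta=O(1)$, w.o.p.\ none of their vectors is reset, so we may ignore resetting. The rows of $C_X$ are then independent and identically distributed. Fix a row $c$, with index $b$, and a unit vector $u$.

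Form a multigraph on the nodes, with one copy of $e$ for each cell $\ell$ of $e$ such that $\xi_\ell(b)\ne0$. For a connected component $\Gamma$, put $s_\Gamma=\sum_{i\in\Gamma}c_iu_i$. Reversing all signs in $\Gamma$ preserves the distribution, negates $s_\Gamma$, and leaves the other sums unchanged. Conditionally on the multigraph and the numbers $|s_\Gamma|$, the sum $\langle c,u\rangle=\sum_\Gamma s_\Gamma$ thus has independent uniform signs. By the Paley--Zygmund inequality, $\langle c,u\rangle^2\ge\frac14\sum_\Gamma s_\Gamma^2$ with conditional probability at least $3/16$.

Let $I_e$ indicate that some component consists of a single copy of $e$, coming from a cell with $\beta_t(\psi_e(X))=1$. Then
\[
\sum_\Gamma s_\Gamma^2\ \ge\ V:=\sum_{e=\{i,j\}}I_e\,(u_i+u_j)^2 .
\]
The pairs with $I_e=1$ are disjoint, so $V\le2$. Also $\EE I_e\ge k\theta(1-\theta)^{4kn}\ge1/(16n)$ and $\sum_e(u_i+u_j)^2\ge n-2$. Thus $\EE V\ge1/20$, and $\PP(V\ge1/40)\ge1/80$. It follows that
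\[
\PP\bigl(|\langle c,u\rangle|\ge1/13\bigr)\ge1/500 .
\]
As $u$ varies, the sets $\{c:|\langle c,u\rangle|\ge1/13\}$ form a class of VC dimension $O(n)$. The largest deviation of their empirical frequencies from their probabilities has mean $O(\sqrt{n/M})$ \cite[Section~8.3]{Ver}, and it concentrates by McDiarmid's inequality. If $M/n$ is a large enough constant, then w.o.p.\ every unit $u$ has $|\langle c,u\rangle|\ge1/13$ for at least $M/1000$ rows. Then $\|C_Xu\|^2\ge M/169000\ge n$.

\emph{Cost.} The resolvents cost $O(n^3/\eta)$. The table $\xi$ need not be stored, because the argument used only $kn^2$-wise independence of the vectors $\xi_\ell$. Signature coordinates are at most $\sqrt n/\eta$ in absolute value, so cells have names of $O(k\log n)$ bits. Each $\xi_\ell$ can be sampled, up to total variation $n^{-\omega(1)}$, from $\operatorname{polylog}(n)$ bits. We take these bits from the value at $\ell$ of a random polynomial of degree $kn^2$ over a sufficiently large finite field of characteristic $2$. Fast multipoint evaluation gives all the required values in time $n^2k^2\operatorname{polylog}(n)=O(n^3)$.
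\end{proof}

\begin{rem}\label{rem:unstable}
For comparison, consider the features of \cite{BHCV} on a set $\Omega$ with $\PP(Z\in\Omega)\ge1/2$, and put $N=\binom n2$. With probability $1-o(1)$, the independent entries of $Z$ lie in $[-n,n]$ and are $n^{-5}$-separated. By averaging, some such matrix has at least $N!/3$ rearrangements of its off-diagonal entries in $\Omega$. They are $n^{-5}$-separated in the metric $d$, and they have the same sorted entries. Their last feature lies in $[-n^4,n^4]$. By the pigeonhole principle, the lower Lipschitz constant on $\Omega$ is $O(n^9/N!)=e^{-\Omega(n^2\log n)}$.
\end{rem}

\section{Perturbed graphs avoid the bad set}\label{sec:separation}

We keep the notation of Section~\ref{sec:features}.

\begin{theorem}\label{thm:separation}
Suppose that the entries $X_{ij}$, $i<j$, are independent and $\Var g(X_{ij})\ge v$. Then $X$ is separated w.o.p.
\end{theorem}

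The upper bounds stated in the introduction follow.

\begin{proof}[Proof of Theorems~\ref{thm:weighted}(a) and~\ref{thm:simple}]
For a $\kappa$-smoothed matrix, condition on $A$. Take $g(x)=\cos(x/\sigma)$, $\Lambda=1/\sigma$ and $\rho=(\kappa+2)\sigma$. Then $\|X\|_\row\le\rho\sqrt n$ w.o.p. We may take $v=1/6$, since for every real $a$,
\[
\Var\cos(a+Z_{12})=\tfrac12(1-e^{-1})(1-e^{-1}\cos2a)\ge\tfrac16 .
\]
For a simple graph, let $g$ be the projection onto $[-1,1]$, and take $\Lambda=\rho=1$ and $v=p/2$. In both cases $X\notin\mathcal B$ w.o.p., and Theorem~\ref{thm:general} applies.
\end{proof}

The difficulty in Theorem~\ref{thm:separation} is that the mean is arbitrary. The spectrum of $H$ need not be semicircular, eigenvectors may be localized, and off-diagonal resolvent entries may be large. The argument has three components. First, noise spreads the spectrum over many of the points $z_\alpha$. Second, the difference of two signatures is nearly a quadratic polynomial in at most four rows of $H$. Third, this polynomial fluctuates in many more than $\log n$ directions.

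We use two standard facts. Let $x$ be a vector of at most $4n$ independent real entries.
\begin{enumerate}
\item[(F1)] If $|x_i|\le2$ and $R$ is a fixed complex matrix, then $|x^\top Rx-\EE\, x^\top Rx|\le\sqrt n\log n\,\|R\|_\op$ w.o.p. This follows from the Hanson--Wright inequality \cite[Theorem~1.1]{RV} for the centered part, and Hoeffding's inequality for the linear part.
\item[(F2)] If $\EE x_i=0$, $\EE x_i^2=1$ and $|x_i|\le b$, then for a fixed real or complex matrix $\mathcal A$,
\[
\PP\bigl(\|\mathcal Ax\|<\tfrac12\|\mathcal A\|\bigr)\le2\exp\bigl(-c\,b^{-4}\|\mathcal A\|^2/\|\mathcal A\|_\op^2\bigr),
\]
where $c>0$ is absolute \cite[Corollary~2.4 and Section~3.1]{RV}.
\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{thm:separation}]
By a union bound, it suffices to treat two fixed pairs $e=\{i,j\}$ and $e'=\{i',j'\}$ with $e\ne e'$. Put $S=e\cup e'$. Let $H'$ be the principal submatrix of $H$ on the complement $S^c$, and put
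\[
R_\alpha=(H'-z_\alpha)^{-1},\qquad\mu_\alpha=\tfrac1n\im\tr R_\alpha .
\]

\emph{Step 1: the spectrum is spread out.} Fix $\alpha$ and $t\in S^c$. Let $h$ be column $t$ of $H'$ without its diagonal entry. Let $R^{(t)}$ be the resolvent at $z_\alpha$ of $H'$ with row and column $t$ deleted. The Schur complement formula gives
\[
-\im\frac1{(R_\alpha)_{tt}}=\eta+h^\top(\im R^{(t)})h .
\]
The matrix $\im R^{(t)}$ is positive semidefinite, has operator norm at most $1/\eta$, and is independent of $h$. So the quadratic form has conditional mean at least $\frac vn\im\tr R^{(t)}$. By eigenvalue interlacing, this is at least $v\mu_\alpha-O(1/(n\eta))$. By (F1), the deviation from the mean is w.o.p.\ at most $\log n/(\eta\sqrt n)$. Both errors are $o(\eta)$. Hence w.o.p., for all $\alpha$ and $t$,
\begin{equation}\label{eq:diag}
|(R_\alpha)_{tt}|\le\frac1{v\mu_\alpha}.
\end{equation}
Condition on an $H'$ satisfying \eqref{eq:diag}, and on the $S\times S$ block $H_S$ of $H$. Averaging \eqref{eq:diag} over $t$ gives $\mu_\alpha\le v^{-1/2}$.

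Since $\|H'\|^2\le n$, at least $n/2$ eigenvalues of $H'$ lie in $[-2,2]$. Each is within $\eta$ of some $\alpha\eta$, and contributes at least $1/(2n\eta)$ to that $\mu_\alpha$. Thus $\sum_\alpha\mu_\alpha\ge1/(4\eta)$. There are at most $5/\eta$ indices $\alpha$, so
\begin{equation}\label{eq:J}
J=\{\alpha:\mu_\alpha\ge1/40\}\qquad\text{has size}\qquad|J|\ge\frac{\sqrt v}{8\eta}.
\end{equation}
For $\alpha\in J$ we have $|(R_\alpha)_{tt}|\le40/v$. Since $\|R_\alpha\|^2=n\mu_\alpha/\eta$, it follows that
\[
\sum_{s\ne t}|(R_\alpha)_{st}|^2\ge\frac n{40\eta}-\frac{1600n}{v^2}\ge\frac n{80\eta}.
\]
By considering a random partition, we find $S^c=V_1\sqcup V_2$ such that the $V_1\times V_2$ blocks $R_\alpha^{12}$ satisfy
\begin{equation}\label{eq:cut}
\sum_{\alpha\in J}\|R_\alpha^{12}\|^2\gtrsim\frac{n|J|}\eta .
\end{equation}

\emph{Step 2: reduction to a quadratic polynomial.} The remaining randomness is the $S\times S^c$ block $x$ of $\sqrt nH$. Put $K_\alpha=xR_\alpha x^\top/n$. The $S\times S$ block of $G_\alpha$ is $(H_S-z_\alpha-K_\alpha)^{-1}$. We compare it with the deterministic matrix
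\[
\widehat G_\alpha=(H_S-z_\alpha-\EE K_\alpha)^{-1}.
\]
Both have operator norm at most $1/\eta$, because $\im K_\alpha$ is positive semidefinite. Also $\|\widehat G_\alpha^{-1}\|_\op\lesssim1/\eta$. By (F1), $\Delta_\alpha=K_\alpha-\EE K_\alpha$ has norm $O(\log n/(\eta\sqrt n))$ w.o.p. On this event, two applications of the resolvent identity give
\[
(G_\alpha)_S=\widehat G_\alpha+\widehat G_\alpha\Delta_\alpha\widehat G_\alpha+O\bigl(\eta^{-5}n^{-1}\log^2n\bigr).
\]
Let $E$ be the symmetric $S\times S$ matrix with entries $1/2$ at the two positions of $e$, entries $-1/2$ at those of $e'$, and zeros elsewhere. Then $\|E\|=1$ and $(G_\alpha)_{ij}-(G_\alpha)_{i'j'}=\tr(E(G_\alpha)_S)$. Write
\[
\widehat G_\alpha E\widehat G_\alpha=\nu_\alpha U_\alpha,\qquad \nu_\alpha>0,\quad\|U_\alpha\|=1 .
\]
The complex matrix $U_\alpha$ is symmetric, and the bound on $\widehat G_\alpha^{-1}$ gives $\nu_\alpha\gtrsim\eta^2$. Since $\eta^{-7}n^{-1/2}\log^2n=o(1)$, w.o.p.
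\[
\frac{\sqrt n}{\nu_\alpha}\bigl((G_\alpha)_{ij}-(G_\alpha)_{i'j'}\bigr)=P_\alpha(x)+o(1),\qquad
P_\alpha(x)=c_\alpha+n^{-1/2}\tr(U_\alpha xR_\alpha x^\top),
\]
with constants $c_\alpha$. If $\|\psi_e-\psi_{e'}\|_\infty\le\eta^2$, the left side is $O(1)$ for every $\alpha$. Put $P=(P_\alpha)_{\alpha\in J}$. It now suffices to show, for $r=O(\sqrt{|J|})$, that $\|P(x)\|>r$ w.o.p.

\emph{Step 3: anti-concentration.} Split $x=(x_1,x_2)$ according to the columns in $V_1$ and $V_2$. Let $(x'_1,x'_2)$ be an independent copy, and put $y_a=x_a-x'_a$. The entries of $y_1$ and $y_2$ are independent and centered, lie in $[-2,2]$, and have variances $w_{bt}\in[2v,2]$.

By two applications of Cauchy--Schwarz, $\PP(\|P(x)\|\le r)^4$ is at most the probability that $\|P\|\le r$ at all four points $(x_1,x_2)$, $(x_1',x_2)$, $(x_1,x_2')$, $(x_1',x_2')$. The mixed second difference of $P$ at these points is $2\mathcal Ay_1$, where row $\alpha$ of $\mathcal A$ lists the entries of
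\[
a_\alpha=n^{-1/2}\,U_\alpha\,y_2\,(R_\alpha^{12})^\top .
\]
Therefore
\begin{equation}\label{eq:decouple}
\PP(\|P(x)\|\le r)^4\le\PP(\|\mathcal Ay_1\|\le2r).
\end{equation}
The matrix $\mathcal A$ depends only on $y_2$. We claim that w.o.p.
\begin{equation}\label{eq:rank}
\|\mathcal A\|^2\gtrsim\frac{v|J|}\eta,\qquad\|\mathcal A\|_\op^2\lesssim\frac{\log(1/\eta)}{v\eta}.
\end{equation}
For the first bound, $\EE\|a_\alpha\|^2\ge\frac{2v}n\|R_\alpha^{12}\|^2$. By (F1), $\|a_\alpha\|^2$ is w.o.p.\ within $O(\eta^{-2}n^{-1/2}\log n)=o(\eta)$ of its mean. Now apply \eqref{eq:cut}.

For the second bound, extend $y_2$ by zeros on $V_1$, and put $\tilde a_\alpha=n^{-1/2}U_\alpha y_2R_\alpha$. Then $\mathcal A$ is a submatrix of the matrix with rows $\tilde a_\alpha$, so it suffices to bound the Gram matrix of these rows. For $\alpha,\beta\in J$,
\[
\EE\tr(\tilde a_\alpha\tilde a_\beta^*)=\frac1n\sum_{b\in S,\ t\in V_2}w_{bt}\,(U_\beta^*U_\alpha)_{bb}\,(R_\alpha R_\beta^*)_{tt},
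\qquad
R_\alpha R_\beta^*=\frac{R_\alpha-R_\beta^*}{z_\alpha-\bar z_\beta}.
\]
By \eqref{eq:diag}, this mean has absolute value $O\bigl(1/(v\eta(1+|\alpha-\beta|))\bigr)$. By (F1), the deviation from it is again $o(\eta)$ w.o.p. Every row of the Gram matrix thus has absolute sum $O(\log(1/\eta)/(v\eta))$, which proves \eqref{eq:rank}.

Condition on a $y_2$ satisfying \eqref{eq:rank}. Normalize the entries of $y_1$ to have variance $1$, and absorb the standard deviations into $\mathcal A$. The normalized entries are $O(v^{-1/2})$. The new matrix has squared Frobenius norm $\gtrsim v^2|J|/\eta$, which is much larger than $r^2$ because $v^2/\eta\to\infty$. Its operator norm still satisfies \eqref{eq:rank}. By (F2) and \eqref{eq:J}, the conditional probability that $\|\mathcal Ay_1\|\le2r$ is at most $2e^{-\tau}$, where
\[
\tau\gtrsim\frac{v^5|J|}{\log(1/\eta)}\gtrsim\frac{\log^2n}{\sqrt v\,\log(1/\eta)}\gtrsim\frac{\log^2n}{\log\log n}.
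\]
So the right side of \eqref{eq:decouple} is $n^{-\omega(1)}$, which completes the proof.
\end{proof}

\section{The dependence on the noise is optimal}\label{sec:lower}

We construct graphs indexed by the vertices of a cube. Two random graphs in the family are far apart. However, every invariant function on the family has only high frequencies, so a Lipschitz invariant has small variance.

\begin{proof}[Proof of Theorem~\ref{thm:weighted}(b)]
Distortion is at least $1$, so we may assume that $\kappa$ exceeds a large constant.

\emph{The family.} Let $q=256$, and let $m$ be the largest even integer with $qm\le n$. Fix a $255$-regular simple graph on $m$ vertices, with edge set $\mathcal E$, in which every nonempty set of at most $\epsilon m$ vertices induces average degree less than $3$. For a suitable constant $\epsilon>0$, almost every $255$-regular graph has this property \cite[Theorem~4.16]{HLW}.

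Divide the $n$ nodes into \emph{fibers}: a copy of $\mathbb F_2^8$ for each vertex $a$ of this graph, and one leftover fiber of size less than $2q$. For each $a$, assign the $255$ nontrivial characters $\chi_{ab}$ of $\mathbb F_2^8$ bijectively to the neighbors $b$ of $a$. For $s\in\{\pm1\}^{\mathcal E}$, define $T_s\in\Sym$ by
\[
T_s\bigl((a,x),(b,y)\bigr)=s_{ab}\,\chi_{ab}(x)\chi_{ba}(y)\qquad(ab\in\mathcal E),
\]
with all other entries zero.

Fix a small constant $\delta>0$. We also need a symmetric sign matrix $W$, constant on each pair of fibers, such that
\begin{equation}\label{eq:W}
\|W-\pi W\|^2\ge\delta n^2\quad\text{whenever $\pi$ moves at least $\delta n$ nodes out of their fibers.}
\end{equation}
Choose its signs independently at random. For each such $\pi$, the mean of the left side is at least $2\delta n(n-2q)$. Each sign affects $O(1)$ entries, so McDiarmid's inequality bounds the failure probability by $e^{-\Omega(n^2)}$. A union bound over $n!$ permutations shows that $W$ exists. Put
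\[
A_s=t\,(T_s+W/\sqrt n),\qquad t=\kappa\sigma\sqrt n/257 .
\]
Then $\|A_s\|_\row\le\kappa\sigma\sqrt n$. Let $X=A_s+\sigma Z$ with $s$ uniform, and let $X'=A_{s'}+\sigma Z'$ be an independent copy.

\emph{Two members are far apart.} Since $|\mathcal E|=255m/2$, Hoeffding's inequality shows that with probability at least $1-2^{8m}e^{-|\mathcal E|/8}=1-o(1)$,
\begin{equation}\label{eq:unsat}
\sum_{ab\in\mathcal E}s_{ab}s'_{ab}\,\chi_{ab}(x_a)\chi_{ba}(x_b)\le|\mathcal E|/2\qquad\text{for all }(x_a)\in(\mathbb F_2^8)^m .
\end{equation}
Assume this. If $\pi$ preserves each fiber and acts on fiber $a$ by $\pi_a$, then $\langle T_s,\pi T_{s'}\rangle$ is $2q^2$ times an average of the left side of \eqref{eq:unsat}. In this average the $x_a$ are independent, and $x_a$ is distributed as $x+\pi_a(x)$ for uniform $x$. Since $\|T_s\|^2=2q^2|\mathcal E|$, we get $\|T_s-\pi T_{s'}\|^2\ge2q^2|\mathcal E|$.

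If $\pi$ moves fewer than $\delta n$ nodes out of their fibers, it agrees on all other nodes with a fiber-preserving $\pi'$. The rows of $T_{s'}$ have $O(1)$ nonzero entries, so $\|\pi T_{s'}-\pi'T_{s'}\|^2=O(\delta n)$. For small $\delta$, this gives $\|T_s-\pi T_{s'}\|\gtrsim\sqrt n$. The matrix $T_s-\pi T_{s'}$ has integer entries, while those of $(W-\pi W)/\sqrt n$ are $o(1)$. Hence $\|A_s-\pi A_{s'}\|\gtrsim t\sqrt n$.

For all remaining $\pi$, the same bound follows from \eqref{eq:W}, because $T_s-\pi T_{s'}$ has only $O(n)$ nonzero entries. Finally, $\|Z\|,\|Z'\|\le2n$ with probability $1-o(1)$. Since $\kappa$ is large,
\begin{equation}\label{eq:far}
d(X,X')\gtrsim t\sqrt n\qquad\text{with probability }1-o(1).
\end{equation}

\emph{Their images are close.} Suppose that $\PP(X\in\Omega)\ge1/2$, and that $\Phi$ satisfies the inequalities \eqref{eq:stable} for all pairs in $\Omega$. Extend $\Phi$ invariantly to the orbits that meet $\Omega$. Then extend it to $\Sym$ by Kirszbraun's theorem, and average over $\mfS_n$. We may thus assume that $\Phi$ is invariant and $1$-Lipschitz on $\Sym$.

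Put $\phi(s)=\Phi(A_s)$. Translating each fiber $a$ by $x_a$ fixes $W$ and multiplies $s_{ab}$ by $\chi_{ab}(x_a)\chi_{ba}(x_b)$. So the Fourier coefficient $\widehat\phi(\mathcal F)$, for $\mathcal F\subseteq\mathcal E$, vanishes unless $\prod_{b:\,ab\in\mathcal F}\chi_{ab}$ is trivial for every $a$. The characters at $a$ are nontrivial and distinct. Hence every vertex has degree $0$ or at least $3$ in such an $\mathcal F$, and either $\mathcal F=\emptyset$ or $|\mathcal F|\ge\epsilon m$. Let $s^e$ denote $s$ with coordinate $e$ flipped. By Parseval's identity,
\[
\EE\|\phi-\EE\phi\|^2\le\frac1{\epsilon m}\sum_{\mathcal F}|\mathcal F|\,\|\widehat\phi(\mathcal F)\|^2
=\frac1{4\epsilon m}\sum_{e\in\mathcal E}\EE\|\phi(s)-\phi(s^e)\|^2\lesssim t^2 .
\]
Also $\EE\|\Phi(X)-\phi(s)\|^2\le\sigma^2n^2$. Therefore $\EE\|\Phi(X)-\Phi(X')\|^2\lesssim t^2+\sigma^2n^2$.

With probability at least $1/4-o(1)$, both $X$ and $X'$ lie in $\Omega$ and \eqref{eq:far} holds. We conclude that
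\[
D^2\gtrsim\frac{t^2n}{t^2+\sigma^2n^2}\gtrsim\min\{n,\kappa^2\}=\kappa^2. \qedhere
\]
\end{proof}

\section{Consequences for learning and graph matching}\label{sec:consequences}

Orbit separation and the Stone--Weierstrass theorem say nothing about the regularity of the function that must be learned from the features. Stability supplies this information. The identifiers also let us represent functions with one output per node.

\begin{prop}
In Theorem~\ref{thm:galois}, let $\Omega$ be the set defined by \eqref{eq:good}, and put $D=1+\rho L$.
\begin{enumerate}
\item Every invariant $1$-Lipschitz map $h:\Sym\to\RR^r$ agrees on $\Omega$ with $\tilde h\circ\Phi$ for some $O(D)$-Lipschitz $\tilde h$.
\item Let $h:\Sym\to\RR^n$ be $1$-Lipschitz, with $h(\pi X)=P_\pi h(X)$ and $\|h(X)\|\le\rho\sqrt n$. Then $h(X)=Q_X^\top\tilde h(\Phi(X))$ on $\Omega$ for some $O(D^2)$-Lipschitz $\tilde h$.
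\end{enumerate}
\end{prop}

\begin{proof}
For the first part, stability shows that $\Phi(X)\mapsto h(X)$ is well defined and $O(D)$-Lipschitz on $\Phi(\Omega)$. Extend it by Kirszbraun's theorem. For the second part, $X\mapsto Q_Xh(X)$ is invariant and $D$-Lipschitz. Apply the first part to it, and use $Q_X^\top Q_X=I$ on $\Omega$.
\end{proof}

\begin{corollary}
Let $p$ and $X$ be as in Theorem~\ref{thm:simple}. There is a randomized algorithm, running in time $O(p^{-6}n^3\log^2n)$, for which the following holds w.o.p. For every simple graph $Y$ on $n$ nodes, it finds a permutation $\pi$ such that the number of pairs on which $X$ and $\pi Y$ differ is at most $(p^{-1}\log n)^{O(1)}$ times the minimum possible.
\end{corollary}

\begin{proof}
Compute $C_X$ and $C_Y$ by Lemma~\ref{lem:identifiers}, and $\pi$ by Remark~\ref{rem:cost}. By \eqref{eq:align} and the Lipschitz bound on the invariant map $\Phi_0$, we have $\|X-\pi Y\|\lesssim\eta^{-6}d(X,Y)$. Now square both sides.
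\end{proof}

The graph $Y$ may be chosen by an adversary who knows both $X$ and the random weights.

\section{Discussion}

Generic separation has a quantitative counterpart for graphs. Suppose that the bad set is only required to be unlikely under Gaussian noise at signal-to-noise ratio $\kappa\in[1,\sqrt n]$. Then the best distortion is $\kappa$ up to logarithmic factors, and $O(n^2)$ efficiently computable features attain it. For simple graphs, flipping an inverse polylogarithmic fraction of the pairs at random suffices for polylogarithmic distortion.

Several gaps remain. The exponents $12$ and $36$ are not optimized, and we have no matching lower bound in $p$ for Theorem~\ref{thm:simple}. The results are asymptotic, and we have not tested the features experimentally. They also cost more than those of \cite{BHCV}, which take nearly linear time in the size of the input. It is open whether a small distortion can be achieved at that cost.

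Finally, we have not treated point clouds in fixed dimension. Theorem~\ref{thm:galois} applies to their Gram matrices, but Theorem~\ref{thm:separation} does not, because perturbing the points supplies only $O(n)$ independent random numbers.

\end{document}
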